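# A Short Proof of Acceleration for LMO-IGT via Moments of the Query Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Jang and Lee (2026) proved that implicit gradient transport (IGT) gives methods based on a linear minimization oracle (LMO) an iteration complexity of $O(\varepsilon^{-3.5})$. Their proof, like that of Cutkosky and Mehta (2020) for normalized SGD, derives and unrolls recursions for the gradient error. We give a proof with no such recursion. Under IGT, the iterate averages the past query points with exactly the weights that the momentum buffer gives to the past gradients. A Taylor expansion about the current iterate then bounds the bias by two moments of a weighted point set, and a few lines of geometry bound both moments. We recover the full theorem, with two momentum parameters, weight decay and a general LMO set, and with no loss in any constant.

## 1 Introduction

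Normalized SGD, Lion and Muon choose their steps by minimizing a linear function over a fixed convex set. The linear function is an average of past stochastic gradients. Averaging suppresses noise but creates bias, because old gradients were computed at old points. IGT (Arnold et al., 2019) reduces this bias by querying each gradient ahead of the iterate.

For objectives with Lipschitz Hessian, Cutkosky and Mehta (2020) showed that IGT improves the rate of normalized SGD from $T^{-1/4}$ to $T^{-2/7}$. Jang and Lee (2026, Theorem 3.5) proved an explicit bound with this rate for the more general LMO-IGT method. Both proofs follow the gradient error through time. They expand the gradient about every iterate, cancel Hessian terms, and sum the remainders that accumulate. A second momentum parameter adds a second recursion, in which the cancellation is only partial. Can the bound be obtained without following the error at all?

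We show that it can, using two observations.

**The iterate is a barycenter.** Give each query point the weight that its gradient has in the momentum buffer. The mean of these points is the current iterate. It therefore suffices to expand about that one point.

**The bias coefficients are moments.** The two bias coefficients in Jang and Lee's bound are bounds on the first and second moments of the query points about the iterate. One short induction gives both, for both momentum parameters. It involves neither the objective, nor the noise, nor the LMO.

Table 1 compares the arguments.

*Table 1: Three ways to bound the bias of IGT at time $t$.*

| | Cutkosky and Mehta | Jang and Lee | This work |
|---|---|---|---|
| LMO set | Euclidean ball | general | general |
| Momentum parameters | one | two | two |
| Recursions for the gradient error | one | two | none |
| Centers of Taylor expansion | $w_1,\dots,w_t$ | $w_1,\dots,w_t$ | $w_t$ |
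| Quantities to bound | two unrolled remainder series | two such series and a Hessian drift | two moments of a point set |

## 2 Problem Setting and Preliminaries

We work in the setting of Jang and Lee (2026), with the Euclidean norm. Let $\mathcal C\subset\mathbb R^d$ be a compact convex set of diameter $R$ that contains $0$, and let $\lambda\ge0$ be the weight decay. The objective $F(w)=\mathbb E_\xi f(w;\xi)$ is minimized over
$$\mathcal P:=\{w:\lambda w\in\mathcal C\},$$
which is all of $\mathbb R^d$ when $\lambda=0$. We start from $w_0\in\mathcal P$ and put $\Delta_F:=F(w_0)-F^*$, where $F^*$ is a finite lower bound for $F$ on $\mathcal P$. The samples $\xi_0,\xi_1,\dots$ are independent copies of $\xi$.

**Assumption 1 ($L$-smoothness).** $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^d$.

**Assumption 2 (Bounded variance).** For all $w\in\mathbb R^d$, the vector $\nabla f(w;\xi)$ has mean $\nabla F(w)$, and $\mathbb E\|\nabla f(w;\xi)-\nabla F(w)\|^2\le\sigma^2$.

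**Assumption 3 (Second-order smoothness).** $\|\nabla^2F(x)-\nabla^2F(y)\|_{\rm op}\le\rho\|x-y\|$ for all $x,y\in\mathbb R^d$.

Smoothness enters only through $\|\nabla^2F\|_{\rm op}\le L$ and the two Taylor bounds
$$F(x)\le F(w)+\langle\nabla F(w),x-w\rangle+\tfrac L2\|x-w\|^2,\tag{1}$$
$$\|\nabla F(x)-\nabla F(w)-\nabla^2F(w)(x-w)\|\le\tfrac\rho2\|x-w\|^2.\tag{2}$$
These follow by integrating Assumptions 1 and 3 along the segment from $w$ to $x$ (Nesterov, 2004, Section 1.2.2). Earlier work is discussed further in Appendix A.

### 2.1 LMO-Based Updates

The oracle returns a point $\operatorname{LMO}_{\mathcal C}(g)\in\arg\min_{v\in\mathcal C}\langle g,v\rangle$. Stationarity is measured by Jang and Lee's regularized support function
$$\Psi_{\mathcal C,\lambda}(w):=\max_{v\in\mathcal C}\langle-\nabla F(w),v-\lambda w\rangle .$$
For $\lambda>0$, this is $\lambda$ times the Frank–Wolfe gap on $\mathcal P$. For $\lambda=0$ and a unit norm ball $\mathcal C$, it is the dual norm of the gradient.

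### 2.2 Implicit Gradient Transport

LMO-IGT starts from $x_0=w_0$ and $m_{-1}=\nabla f(w_0;\xi_0)$. With $\eta_1:=\eta/(1-\beta_2)$, it computes for $t=0,1,\dots$
$$
\begin{aligned}
g_t&=\beta_1m_{t-1}+(1-\beta_1)\nabla f(x_t;\xi_t),\\
m_t&=\beta_2m_{t-1}+(1-\beta_2)\nabla f(x_t;\xi_t),\\
v_t&=\operatorname{LMO}_{\mathcal C}(g_t),\\
x_{t+1}&=w_t+\eta_1(v_t-\lambda w_t),\\
w_{t+1}&=w_t+\eta\,(v_t-\lambda w_t).
\end{aligned}\tag{3}
$$
We call $x_t$ the query point and $w_t$ the iterate.

## 3 Main Results

We first describe the weights on which the proof rests, and then state the convergence guarantee.

### 3.1 LMO-IGT as Averaging

For $b\in[0,\beta_2]$, define deterministic probability vectors $p^{t,b}=(p^{t,b}_0,\dots,p^{t,b}_t)$ by
$$p^{0,b}:=(1),\qquad p^{t,b}:=\bigl(b\,p^{t-1,\beta_2},\ 1-b\bigr).\tag{4}$$
The past keeps total weight $b$, and the newest index receives the rest. The first two lines of (3) say that
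$$g_t=\sum_{s=0}^tp_s^{t,\beta_1}\nabla f(x_s;\xi_s),\qquad m_t=\sum_{s=0}^tp_s^{t,\beta_2}\nabla f(x_s;\xi_s).\tag{5}$$
The last two lines give $w_t=\beta_2w_{t-1}+(1-\beta_2)x_t$, which is the rule that also updates $m_t$. Hence $w_t=\sum_sp_s^{t,\beta_2}x_s$.

### 3.2 Convergence Analysis

**Theorem 3.1 (LMO-IGT).** *Let Assumptions 1–3 hold. Let $T\ge1$, $\eta>0$, $\lambda\eta\le1$ and $0\le\beta_1\le\beta_2<1$, and put*
$$\nu_T:=(1-\beta_1)+\beta_1\sqrt{1-\beta_2}+\frac{\beta_1}{T(1-\beta_2)}+\frac1T .$$
*Then the iterates of (3) satisfy*
$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Psi_{\mathcal C,\lambda}(w_t)\le{}&\frac{\Delta_F}{T\eta}+R\sigma\nu_T+LR^2\eta\left(\frac{\beta_2-\beta_1}{1-\beta_2}+\frac12\right)\\
&+\frac\rho2R^3\eta^2\left(\frac{\beta_1}{1-\beta_2}+\frac{\beta_2^2}{(1-\beta_2)^2}\right).
\end{aligned}\tag{6}
$$

This is Theorem 3.5 of Jang and Lee (2026), with $\rho/2$ in place of their $\rho$. The gain comes simply from keeping the factor $1/2$ in (2). The feasible start $w_0\in\mathcal P$ is implicit in their statement and is used in their Lemma B.1. Appendix C.3 shows that it is necessary.

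**Corollary 3.2 (Stochastic regime).** *In Theorem 3.1, take $\eta=1/(RT^{5/7})$, $1-\beta_2=T^{-4/7}$ and $1-\beta_1\in[T^{-4/7},T^{-2/7}]$. Then the left side of (6) is at most*
$$\frac{R(\Delta_F+4\sigma+\rho/2)}{T^{2/7}}+\frac{RL}{T^{3/7}}.$$
*In particular, $O(\varepsilon^{-3.5})$ iterations bring it below $\varepsilon$.*

**Corollary 3.3 (Deterministic regime).** *In Theorem 3.1, let $\sigma=0$, $\eta=1/(RT^{1/2})$ and $\beta_1=\beta_2=1-T^{-1/4}$. Then the left side of (6) is at most $R(\Delta_F+L/2+\rho/2)/T^{1/2}$.*

Appendix B contains the only lemma we need, and Appendix C proves the theorem and its corollaries. For completeness, Appendix D derives Jang and Lee's two companion theorems from the same weights.

## 4 Conclusion

The error of a transported gradient average is controlled by three quantities: the Euclidean norm of the weights, the mean displacement of the query points, and their mean squared displacement. These are multiplied by $\sigma$, $L$ and $\rho/2$, respectively. IGT accelerates because it makes the mean displacement vanish under the buffer's weights. Bounding the three quantities directly gives the full LMO-IGT theorem. Appendix E describes the limits of the argument.

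## A Related Works

**Transported gradients.** Arnold et al. (2019) noted that ordinary momentum estimates the gradient at a convex combination of past iterates. They designed IGT to remove this lag and analyzed it for quadratics. Cutkosky and Mehta (2020) gave the nonconvex analysis, which is the shortest earlier proof of the IGT rate that we know. Kovalev (2025) obtained the rate for arbitrary norms and composite objectives, and He (2024) used several extrapolated points under higher-order smoothness. The algorithm, the stationarity measure and the theorem studied here are due to Jang and Lee (2026).

**Gradients at averaged points.** Under a Lipschitz Hessian, an average of gradients differs from the gradient at the mean by at most $\rho/2$ times the variance of the points. Versions of this fact appear in Marumo and Takeda (2022, Lemma 3.1) and Cutkosky et al. (2023, Proposition 15). Zhang and Cutkosky (2024) apply it with exponential weights and control the variance through step lengths. These works use it to certify a separately averaged output point. Marumo and Takeda also apply its two-point case to a Nesterov extrapolation step. Viewing an iterate as a running average of an extrapolated sequence is familiar from primal averaging (Defazio, 2020).

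**Positioning of our work.** We bring this averaging idea to the IGT estimator. Our contribution is to reduce its bias to moments about the iterate and to bound those moments in Lemma B.1, including the off-center case $\beta_1<\beta_2$. This replaces the error recursions and their unrolling in Jang and Lee's Lemma C.1. The remaining steps are standard and also occur in their proof: orthogonality of the noise, and the Frank–Wolfe descent estimate with an inexact gradient (see Reddi et al., 2016). We write out both.

## B A Useful Lemma

Put $c:=\beta_2/(1-\beta_2)$, so that $1+c=1/(1-\beta_2)$.

**Lemma B.1 (Moments of the query points).** *Let $(w_t)$ be any sequence whose steps $u_t:=w_t-w_{t-1}$ have length at most $\delta$. Let $x_0=w_0$ and $x_t=w_t+cu_t$ for $t\ge1$. Then, for all $t\ge0$ and $b\in[0,\beta_2]$,*
$$\Bigl\|\sum_{s=0}^tp_s^{t,b}(x_s-w_t)\Bigr\|\le\frac{\beta_2-b}{1-\beta_2}\,\delta,\qquad\sum_{s=0}^tp_s^{t,b}\|x_s-w_t\|^2\le\Bigl(\frac b{1-\beta_2}+c^2\Bigr)\delta^2 .$$

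*Proof.* Both sums vanish at $t=0$. Let $t\ge1$. The claim for $(t-1,\beta_2)$ says that the old points $x_0,\dots,x_{t-1}$, weighted by $p^{t-1,\beta_2}$, have mean $w_{t-1}$ and variance at most $(c+c^2)\delta^2$.

Take $w_t$ as the origin. The old points now have mean $-u_t$. Their second moment is their variance plus $\|u_t\|^2$, so it is at most $(1+c+c^2)\delta^2$. The new point is $cu_t$. Mixing old and new with weights $b$ and $1-b$ gives first moment
$$-bu_t+(1-b)cu_t=\frac{\beta_2-b}{1-\beta_2}\,u_t,$$
and second moment at most
$$b(1+c+c^2)\delta^2+(1-b)c^2\delta^2=\Bigl(\frac b{1-\beta_2}+c^2\Bigr)\delta^2.\qquad\square$$

## C Theoretical Analysis of the LMO-IGT Class

### C.1 Proof of Theorem 3.1

Since $\lambda w_0\in\mathcal C$ and $\lambda w_{t+1}=(1-\lambda\eta)\lambda w_t+\lambda\eta v_t$, convexity gives $\lambda w_t\in\mathcal C$ for all $t$. Thus $u_{t+1}=\eta(v_t-\lambda w_t)$ has length at most $\eta R$. Also $\eta_1-\eta=c\eta$, so $x_{t+1}=w_{t+1}+cu_{t+1}$. Lemma B.1 therefore applies on every sample path with $\delta=\eta R$.

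**Expansion.** Fix $t$. Write $q:=p^{t,\beta_1}$ and $\epsilon_s:=\nabla f(x_s;\xi_s)-\nabla F(x_s)$. In (5), expand $\nabla F$ about $w_t$. By (2), on every sample path,
$$\|g_t-\nabla F(w_t)\|\le\Bigl\|\sum_sq_s\epsilon_s\Bigr\|+L\Bigl\|\sum_sq_s(x_s-w_t)\Bigr\|+\frac\rho2\sum_sq_s\|x_s-w_t\|^2 .$$
The point $x_s$ is determined by $\xi_0,\dots,\xi_{s-1}$, so $\mathbb E\langle\epsilon_r,\epsilon_s\rangle=0$ for $r<s$. As $q$ is deterministic, the first term has mean square at most $\sigma^2\|q\|^2$. Lemma B.1 with $b=\beta_1$ bounds the other two terms. Hence
$$\mathbb E\|g_t-\nabla F(w_t)\|\le\sigma\|p^{t,\beta_1}\|+L\eta R\,\frac{\beta_2-\beta_1}{1-\beta_2}+\frac\rho2\eta^2R^2\Bigl(\frac{\beta_1}{1-\beta_2}+c^2\Bigr).\tag{A1}$$

**Weights.** For $t\ge1$, the end weights are $q_0=\beta_1\beta_2^{t-1}$ and $q_t=1-\beta_1$. The others are each at most $\beta_1(1-\beta_2)$ and sum to at most $\beta_1$. Therefore
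$$\|q\|\le\beta_1\beta_2^{t-1}+\beta_1\sqrt{1-\beta_2}+(1-\beta_1).$$
For $t=0$ we have $\|q\|=1$. Averaging over $t$ gives
$$\frac1T\sum_{t=0}^{T-1}\|p^{t,\beta_1}\|\le\nu_T.\tag{A2}$$

**Descent.** Let $v\in\mathcal C$ attain the maximum in $\Psi_{\mathcal C,\lambda}(w_t)$. Since $\langle g_t,v_t-v\rangle\le0$ and $\|v_t-v\|\le R$,
$$\Psi_{\mathcal C,\lambda}(w_t)+\langle\nabla F(w_t),v_t-\lambda w_t\rangle=\langle\nabla F(w_t),v_t-v\rangle\le R\|g_t-\nabla F(w_t)\| .$$
Combining this with (1) for the step from $w_t$ to $w_{t+1}$ gives
$$\Psi_{\mathcal C,\lambda}(w_t)\le\frac{F(w_t)-F(w_{t+1})}\eta+\frac{LR^2\eta}2+R\|g_t-\nabla F(w_t)\|.\tag{A3}$$
Take expectations and average over $t<T$. The values of $F$ telescope to at most $\Delta_F/(T\eta)$, and (A1) and (A2) give (6). $\square$

### C.2 Proofs of Corollaries 3.2 and 3.3

Since $\beta_1\le\beta_2$, the last parenthesis in (6) is at most $c+c^2\le(1-\beta_2)^{-2}$.

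For Corollary 3.2, each of the four terms of $\nu_T$ is at most $T^{-2/7}$, and $(\beta_2-\beta_1)/(1-\beta_2)\le T^{2/7}-1$. The four terms of (6) are then at most
$$R\Delta_FT^{-2/7},\qquad4R\sigma T^{-2/7},\qquad RLT^{-3/7},\qquad\tfrac12R\rho T^{-2/7}.$$

For Corollary 3.3, they are at most $R\Delta_FT^{-1/2}$, $0$, $\frac12RLT^{-1/2}$ and $\frac12R\rho T^{-1/2}$. $\square$

### C.3 Two Remarks on the Statements

Both examples use $F(w)=w^2/2$ on $\mathbb R$ with exact gradients, so $L=1$, $\rho=0$ and $F^*=0$.

**A feasible start is necessary.** Take $\mathcal C=[-1,1]$, $\lambda=\eta=T=1$, $\sigma=\beta_1=\beta_2=0$ and $w_0=2\notin\mathcal P$. The left side of (6) is $6$ and the right side is $4$.

**The exponent of the lower-order term.** Corollary 3.6 of Jang and Lee (2026) displays $RL/T^{5/7}$, whereas its proof gives $RL/T^{3/7}$, as ours does. By (6), the exponent $5/7$ is valid when $\beta_1=\beta_2$. Over the whole range of $\beta_1$, however, it cannot hold with an absolute constant.

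To see this, take $\mathcal C=[-\frac12,\frac12]$ and $\lambda=0$. Use the parameters of Corollary 3.2 with $1-\beta_1=T^{-2/7}$ and $T$ large. Put $\kappa:=(\beta_2-\beta_1)/(1-\beta_2)=T^{2/7}-1$ and $w_0=\kappa\eta/2$. The first moment computed in Lemma B.1 gives $g_t=w_t+\kappa u_t$ for $t\ge1$. The iterates therefore alternate between $\kappa\eta/2$ and $(\kappa-1)\eta/2$, so $\Psi_{\mathcal C,0}(w_t)=|w_t|/2$ is of order $T^{-3/7}$. Yet $\Delta_F\le T^{-6/7}$, and $\sigma>0$ may be arbitrarily small. The overall rate $O(T^{-2/7})$ is unaffected.

## D Theoretical Analysis of the Stochastic LMO and LMO-VR Classes

This appendix is not needed for Theorem 3.1. It writes Jang and Lee's error decomposition for their other two classes in terms of the weights (4).

In (3), set $\eta_1=\eta$, so that $x_t=w_t$. For $t\ge1$, add $\alpha_1y_t$ to $g_t$ and $\alpha_2y_t$ to $m_t$, where $y_t:=\nabla f(w_t;\xi_t)-\nabla f(w_{t-1};\xi_t)$. This is the variance-reduced method LMO-VR. The case $\alpha_1=\alpha_2=0$ is stochastic LMO.

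**Theorem D.1 (Jang and Lee, 2026, Theorems 3.2 and 3.3).** *Let Assumptions 1 and 2 hold, with the parameter ranges of Theorem 3.1. Unless $\alpha_1=\alpha_2=0$, assume also that $\mathbb E\|\nabla f(x;\xi)-\nabla f(w;\xi)\|^2\le L^2\|x-w\|^2$ for all $x,w$. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Psi_{\mathcal C,\lambda}(w_t)\le\frac{\Delta_F}{T\eta}+R\sigma\nu_T+LR^2\eta\Bigl(K+\frac12\Bigr),$$
*where*
$$K:=|\alpha_1|+\frac{\beta_1|\alpha_2|}{\sqrt{1-\beta_2}}+|\beta_1-\alpha_1|+\frac{\beta_1|\beta_2-\alpha_2|}{1-\beta_2}.$$
*For stochastic LMO, $K=\beta_1/(1-\beta_2)$.*

*Proof.* Fix $t\ge1$, and keep $q$ and $\epsilon_s$ as in Appendix C.1. The coefficient of $y_s$ in $g_t$ is $a_s=\alpha_2\beta_1\beta_2^{t-1-s}$ for $1\le s<t$, and $a_t=\alpha_1$. Put
$$\bar y_s:=\nabla F(w_s)-\nabla F(w_{s-1}),\qquad Q_s:=q_0+\dots+q_{s-1}=\beta_1\beta_2^{t-s}.$$
Summation by parts gives
$$g_t-\nabla F(w_t)=\sum_{s=0}^tq_s\epsilon_s+\sum_{s=1}^ta_s(y_s-\bar y_s)+\sum_{s=1}^t(a_s-Q_s)\bar y_s .$$
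Steps again have length at most $\eta R$, so $\|\bar y_s\|\le L\eta R$. The middle sum vanishes for stochastic LMO. Otherwise, the vectors $y_s-\bar y_s$ are martingale differences with mean square at most $(L\eta R)^2$. Summing the geometric series, we get
$$\mathbb E\|g_t-\nabla F(w_t)\|\le\sigma\|q\|+L\eta R\bigl(\|a\|_2+\|a-Q\|_1\bigr)\le\sigma\|q\|+L\eta RK .$$
The final bound also holds at $t=0$, where the error is $\epsilon_0$. Inequality (A3) holds for any choice of $g_t$ and does not use Assumption 3. Averaging it and applying (A2) finishes the proof. $\square$

## E Limitations

The contribution is a proof. The algorithm and its rate are unchanged, so we report no experiments. Lemma B.1 uses the identity "second moment equals variance plus squared mean", which requires an inner-product norm. This covers Jang and Lee's theorem for every LMO set, because their $L$, $\rho$, $\sigma$ and $R$ are Euclidean. We do not claim the same constants when smoothness is measured in an arbitrary norm, as in Kovalev (2025).
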